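# Asymptotic Optimality of Decentralized Feedback for Mean-Field Quantum Filtering Systems on a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ monitored finite-dimensional particles, started in a product state. They interact through a mean-field term of order $1/N$ and through Gaussian couplings of order $1/\sqrt N$ that are not disclosed to the controller. For a fixed horizon, bounded local actuators and costs linear in the state, we prove that the optimal cost per particle converges to the value of a one-particle problem. The optimum includes quantum controllers that read every record and entangle all actuators at arbitrary speed, yet it is approached by identical agents that never communicate. For Sherrington–Kirkpatrick qubits with two control fields, we construct such agents that approach the message-passing energy in a time independent of $N$. Under the no-overlap-gap assumption, this is the ground-state energy.

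## I. Introduction

Feedback is a basic tool for preparing states of open quantum systems. Quantum filtering turns a measurement record into a conditional state, and dynamic programming selects the control [2]. For $N$ particles, this state has exponentially many entries. Mean-field theory replaces it by one small filter per particle, each driving its own actuator. One would like to know what is lost by doing so.

In classical stochastic control, nothing is lost in the limit. A planner who observes all particles does asymptotically no better than the optimum of the McKean–Vlasov problem [3].

In the quantum setting, Kolokoltsov [4] derived the mean-field filter and used it to construct approximate Nash equilibria. Propagation of chaos now covers mixed states and inefficient detection [5], and fluctuations are studied in [6]. Chalal, Amini, Amini and Laurière [1] state a dynamic programming principle and stabilize the mean-field limit of Ising-coupled qubits by local feedback. To our knowledge, these works do not bound what a planner can gain by using all records together. A quantitative form of this question is listed as open in [7, Problem 6].

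Two further difficulties lie outside any approximation by product states. First, the planner may be a quantum device that entangles the particles on purpose. Second, random couplings have the natural size $1/\sqrt N$, at which a single particle becomes non-Markovian [8]. Limits in this regime have been obtained for open-loop circuits [9], [10].

Our main result overcomes both difficulties. For finite-dimensional particles in a product state, a fixed horizon, bounded actuators and costs linear in the state, the $N$-body value converges to a one-particle value. The controller is not told the random couplings, but may learn about them. Its memory, speed and entangling power are unrestricted. The result applies to arbitrary non-commuting pair interactions, local noise and inefficient detection. We do not give a rate.

The proof starts from the factorization of optimal values for independent systems, due to Gutoski and Watrous [11]. We turn it into a de Finetti reduction, in the tradition of [12], [13]. We combine this with exponential estimates on the correlation errors of Paul, Pulvirenti and Simonella [14], iterated in time as in Spohn's argument [15]. Running costs are treated by complex interpolation, following an idea of Sutter, Berta and Tomamichel [16].

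We then return to the qubits of [1], with random Ising couplings and a second control field. Agents who see only their own records can make the system itself run the algorithm of Montanari and of El Alaoui, Montanari and Sellke [17], [18]. Under the no-overlap-gap assumption, this determines the long-horizon value.

*Organization.* Section II fixes notation. Section III describes the control problem and proves two lemmas on independent sites. Section IV derives the mean-field dynamics and proves convergence of the value. Section V treats the spin glass, and Section VI concludes.

## II. Notations

Let $\mathbb H=\mathbb C^d$ and $[N]=\{1,\dots,N\}$. We write $O_l$ and $O_{ll'}$ for operators acting on the indicated particles. We fix an orthogonal basis $\mathfrak U$ of $\mathcal B(\mathbb H)$ consisting of $d^2$ unitaries.

Let $g=(g^a_{ll'})_{l<l',\,1\le a\le r}$ be independent standard Gaussians, where $r=0$ is allowed. An observable is *extensive* if it has the form
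$$
\sum_l O'_l+\frac1N\sum_{l<l'}O''_{ll'}+\frac1{\sqrt N}\sum_{l<l'}\sum_a g^a_{ll'}O^a_{ll'},\tag{1}
$$
with fixed self-adjoint coefficients, the two-body ones being invariant under exchange.

Constants $C$ depend only on the model, the cost and the horizon $T$. They never depend on $N$ or on the controller.

## III. Quantum Filtering and Centralized Control

### A. Filtering equation

Site $l$ consists of a particle and a quantum actuator $\mathbb C^m$, coupled by a fixed Hamiltonian $Q$. The particle also feels a classical control $\alpha_{t,l}$, with values in a compact set $\mathcal A$ of a Euclidean space. The particles interact through the extensive observable
$$
\mathbf H^N=\frac1N\sum_{l<l'}A_{ll'}+\frac1{\sqrt N}\sum_{l<l'}\sum_a g^a_{ll'}B^a_{ll'}.
$$
They start in $\rho_0^{\otimes N}$, and each actuator starts in a fixed state. Between operations of the controller, and given $g$,
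$$
\begin{aligned}
d\boldsymbol\rho_t&=-\mathrm i[\mathbf H^N,\boldsymbol\rho_t]dt+\sum_l\mathcal L_l[\boldsymbol\rho_t,\alpha_{t,l}]dt+\sqrt\eta\sum_l\mathcal R_l[\boldsymbol\rho_t]dW^l_t,\\
\mathcal L[\varrho,\alpha]&=\mathcal L_0[\varrho]-\mathrm i[\alpha\cdot\widehat H+Q,\varrho]+L\varrho L^\dagger-\tfrac12\{L^\dagger L,\varrho\},\\
\mathcal R[\varrho]&=L\varrho+\varrho L^\dagger-\mathrm{tr}((L+L^\dagger)\varrho)\varrho .
\end{aligned}
$$
Here $\mathcal L_0$ is any Lindbladian of the particle, and $\eta\in[0,1]$. The records are $dY^l_t=dW^l_t+\sqrt\eta\,\mathrm{tr}((L+L^\dagger)_l\boldsymbol\rho_t)dt$.

### B. Optimal control

**Definition 1.** A *controller* has a finite-dimensional quantum memory and finitely many deterministic decision times. At each of them, it reads from every site a finite-valued function of that site's past record. Depending on these readings, it applies a quantum instrument with finitely many outcomes jointly to its memory and all actuators. The outcome fixes the controls $\alpha_{t,l}$ until the next decision time.

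The controller may depend on $N$ in any way, but not on $g$. It is *decentralized* if it consists of $N$ independent copies $\mathfrak c^{\otimes N}$ of a one-site controller $\mathfrak c$.

Let $\mathbf G^N,\mathbf F^N$ be extensive, let $\ell$ be continuous, and put $\varphi_l=\int_0^T\ell(\alpha_{t,l})dt$. Averaging also over $g$, define
$$
\mathcal J^N(\mathfrak c)=\frac1N\mathbb E\Big[\int_0^T\mathrm{tr}(\mathbf G^N\boldsymbol\rho_t)dt+\mathrm{tr}(\mathbf F^N\boldsymbol\rho_T)+\sum_l\varphi_l\Big],\qquad \mathsf V^N=\inf_{\mathfrak c}\mathcal J^N(\mathfrak c).\tag{2}
$$
After shifting and rescaling the cost, we assume $0\le\varphi_l\le1$.

**Remark 1.** The case $m=1$ is ordinary measurement feedback. Under the Wiener reference measure, every progressively measurable $\mathcal A$-valued control is an $L^2$ limit of controls as in Definition 1. At fixed $N$, the linear filtering equation is continuous under such limits. Hence $\mathsf V^N$ is then the infimum over all these controls. The $N$-body dynamics of [1], in finite dimension, is the case $m=1$, $r=0$, $\eta=1$.

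### C. Correlation functions

Switch off $\mathbf H^N$, and extend time to $[0,T+1]$ with no dynamics after $T$. If records and past controls are kept as classical registers, the closed-loop evolution is linear, completely positive and trace preserving.

A *mark* $(t,l,U,\pm)$, with $U\in\mathfrak U$, multiplies the state at time $t$ by $U_l$ on the left ($+$) or by $U_l^\dagger$ on the right ($-$). A *word* $w$ is a multiset of $|w|<\infty$ marks, together with a monomial in the $\varphi_l$. Simultaneous marks are executed in a fixed order. Let $D(w)$ be the final trace with the marks inserted and the monomial as a weight.

Dilating the evolution gives
$$
D(w)=\langle v(w^-),v(w^+)\rangle,\qquad \|v(w^\pm)\|\le1,
$$
where $w^\pm$ are the left and right parts of $w$. Thus, for any fixed nonnegative weight, $D$ is a positive semidefinite kernel in $(w^+,w^-)$.

Finite complex measures on words form a commutative Banach algebra $\mathfrak A_N$, with the total variation norm and the product induced by union. We extend $D$ and $v$ by integration. Let $O_t^\pm\in\mathfrak A_N$ denote left or right multiplication by $O$ at time $t$, expanded in marks. In $\mathfrak A_2$, set
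$$
b^a_t=\int_0^t(B_s^{a,+}-B_s^{a,-})ds,\qquad
\theta_t=-\mathrm i(A_t^+-A_t^-)-\sum_a(B_t^{a,+}-B_t^{a,-})b_t^a .
$$
Then $\|\theta_t\|\le C$, and Gaussian integration gives
$$
K_t:=\mathbb E_g\exp\Big(-\mathrm i\int_0^t(\mathbf H_s^{N,+}-\mathbf H_s^{N,-})ds\Big)=\exp\Big(\frac1N\sum_{l<l'}\int_0^t\theta_s(l,l')ds\Big).
$$
By Dyson's expansion, multiplication by $K_t$ restores the interaction on $[0,t]$. Although $\|K_t\|$ may be exponentially large, it follows that
$$
|D(K_tw)|\le1.\tag{3}
$$

The cost is represented by
$$
\Gamma^\pm=\int_0^T\mathbf G_t^{N,\pm}dt+\int_T^{T+1}\mathbf F_t^{N,\pm}dt+\sum_l\varphi_l .
$$
This has the form (1), with coefficients that we call $u_1^\pm,u_2^\pm,u^{a,\pm}$. For $z\in\mathbb C$, put
$$
\Psi_z=v\Big(\exp\Big(-\mathrm i\int_0^T\mathbf H_t^{N,+}dt-z\Gamma^+\Big)\Big),\qquad \mathcal Z(z)=\mathbb E_g\|\Psi_z\|^2 .
$$
Gaussian integration yields $\mathcal Z(z)=D(K^z)$ and $\mathcal J^N=D(K_T\mathcal E^\pm)$, where
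$$
\begin{aligned}
K^z&=K_T\exp\Big(-Nz\mathcal E^+-N\bar z\mathcal E^-+\frac1{2N}\sum_{l<l',a}(zu^{a,+}+\bar zu^{a,-})^2(l,l')\Big),\\
\mathcal E^\pm&=\frac1N\sum_lu_1^\pm(l)+\frac1{N^2}\sum_{l<l'}\Big(u_2^\pm-\mathrm i\sum_ab_T^au^{a,\pm}\Big)(l,l').
\end{aligned}\tag{4}
$$
By (3), every controller satisfies
$$
\mathcal Z(z)\le e^{CN(|z|+|z|^2)}.\tag{5}
$$

We may absorb the weights $e^{-2\varphi_l\mathrm{Re}\,z}$ into the kernel $D$. Since $D(K^z)$ is an average of squared norms, it is then *monotone* in $D$ for the positive semidefinite order. It is also invariant under permutations of the sites.

### D. Independent sites under a common controller

A *probe* at one site is an expression $X=e^{-\lambda\varphi}\sum_iy_i^+\bar y_i^-$, with $\lambda\ge0$ and a finite sum. Each $y_i$ is a finite linear combination of time-ordered insertions, applied on the left and, conjugated, on the right. Let $h(X)$ be the supremum of $D(X)$ over one-site controllers.

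**Lemma 1.** *For every $N$-site controller and all probes $X_l$ at the sites $l$, we have $D(\prod_lX_l)\le\prod_lh(X_l)$.*

*Proof.* At each decision time, a site emits its actuator and its reading, and receives its actuator and a control value. With $X_l$ inserted, it is a completely positive map from inputs to outputs, with a finite-dimensional Choi operator $R_l\ge0$. The quantity to bound is the pairing of $\bigotimes_lR_l$ with the controller.

By the duality theorem of [11], the largest pairing of $R\ge0$ with a causal controller is the least $p$ such that $R\le pP$ for some trace-preserving causal process $P$. Hence $R_l\le h(X_l)P_l$. The product $\bigotimes_lP_l$ is again such a process, so its pairing with any controller is one. ∎

**Lemma 2.** *Let $\mathcal C$ be a compact convex set of positive semidefinite $q\times q$ matrices, and let $h(X)=\max_{\tau\in\mathcal C}\mathrm{tr}(\tau X)$. For each $n$, there is a probability measure $\pi$ on $\{\varsigma:0\le\varsigma\le\tau\text{ for some }\tau\in\mathcal C\}$ with the following property. If $\rho\ge0$ is permutation invariant and $\mathrm{tr}(\rho X^{\otimes n})\le h(X)^n$ for all $X\ge0$, then*
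$$
\rho\le e^2(n+1)^{2q^2}\int\varsigma^{\otimes n}\,\pi(d\varsigma).
$$

*Proof.* Let $\Pi$ project onto the common kernel of $\mathcal C$. Taking $X=\mathbf 1+t\Pi$ with $t\to\infty$ shows that $\rho$ is supported on $(\ker\Pi)^{\otimes n}$. We may therefore assume that $\mathcal C$ contains an invertible matrix.

The set $\mathcal W=\{W:WW^\dagger\le\tau\text{ for some }\tau\in\mathcal C\}$ is then a compact, convex, balanced neighborhood of zero. It is the dual unit ball of the norm
$$
\|V\|_*=\max_{W\in\mathcal W}|\mathrm{tr}(VW)|=\max_{\tau\in\mathcal C}\|V\sqrt\tau\|_1 .
$$
Consider the homogeneous polynomial $p(V)=\mathrm{tr}(V^{\otimes n}\sqrt\rho)$. For $X>0$, the Cauchy–Schwarz inequality gives
$$
|p(V)|^{1/n}\le\sqrt{\mathrm{tr}(V^\dagger VX^{-1})\,h(X)}\le\max_{\tau\in\mathcal C}\tfrac12\big(\mathrm{tr}(V^\dagger VX^{-1})+\mathrm{tr}(\tau X)\big).
$$
The last expression is convex in $X$ and affine in $\tau$. For fixed $\tau$, its infimum over $X$ is the fidelity $\|V\sqrt\tau\|_1$ [19, Section 3.2]. By the minimax theorem, $|p(V)|\le\|V\|_*^n$.

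Choose a complex norm $\|\cdot\|$, smooth away from zero, with $\|\cdot\|\le\|\cdot\|_*\le(1+1/n)\|\cdot\|$. The norming functional at a point $\zeta$ of its unit sphere is $V\mapsto\mathrm{tr}(VW_\zeta)$, with $W_\zeta\in\mathcal W$. Apply the Cauchy–Leray formula for smooth convex domains [20, Section IV.3], with defining function $\|\cdot\|^2-1$. For every polynomial $f$ and $\|V\|<1$, it reads
$$
f(V)=\int_{\|\zeta\|=1}\frac{f(\zeta)\,\nu(d\zeta)}{(1-\mathrm{tr}(VW_\zeta))^{q^2}} .
$$
The Leray measure $\nu$ is nonnegative by convexity, and has mass one (take $f=1$, $V=0$).

Take $f=p$ and compare terms of degree $n$. Since the $V^{\otimes n}$ span the permutation-invariant operators,
$$
\sqrt\rho=\binom{n+q^2-1}{n}\int p(\zeta)W_\zeta^{\otimes n}\,\nu(d\zeta),\qquad |p(\zeta)|\le e .
$$
Operator convexity of $W\mapsto WW^\dagger$ gives the claim, with $\pi$ the law of $W_\zeta W_\zeta^\dagger$. This law does not depend on $\rho$. ∎

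## IV. Mean-Field Dynamics and the N-Body Value

### A. Mean-field equation

A *one-site model* is one particle evolving with an ancilla under a piecewise continuous, completely positive, trace-preserving evolution, together with a classical variable $\varphi\in[0,1]$. One-site controllers are examples, and mixtures of models are models. If $D$ is the functional of a model, the mean-field equation is
$$
\mu_t(w)=D(w)+\int_0^t(\mu_s\otimes\mu_s)\big(\theta_s\,(w\otimes1)\big)ds .\tag{6}
$$
With $\mu=\mu_T$, the mean-field cost and value are
$$
\mathcal J(D)=\mu(u_1^+)+\tfrac12(\mu\otimes\mu)\Big(u_2^+-\mathrm i\sum_ab_T^au^{a,+}\Big),\qquad
\mathsf V=\inf_{\mathfrak c\ \text{one-site}}\mathcal J(D_{\mathfrak c}).
$$

**Remark 2.** For $r=0$, equation (6) adds the Hamiltonian $\mathrm{tr}_2(A(\mathbf 1\otimes\mathbb E[\gamma_t]))$, where $\gamma_t$ is the conditional state of the particle. This is the mean-field filter of [1], [4]. A random coupling $B=\sigma_z\otimes\sigma_z$ multiplies $D$ by the Feynman–Vernon factor
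$$
\exp\Big(-\int_{s<t}(\sigma_{z,t}^+-\sigma_{z,t}^-)\big(\chi(t,s)\sigma_{z,s}^+-\overline{\chi(t,s)}\sigma_{z,s}^-\big)ds\,dt\Big),\qquad \chi(t,s)=\mu(\sigma_{z,t}^+\sigma_{z,s}^+).
$$
The particle then sees a Gaussian bath whose covariance is its own autocorrelation.

For $N$ copies of a model, put $\omega_t=D^{\otimes N}(K_t\,\cdot)$ and
$$
e_j(t)=\sup_{w_1,\dots,w_j}\Big|\omega_t\Big(\prod_{l\le j}\bar w_l\Big)\Big|,\qquad \bar w_l=w_l-\mu_t(w_l),
$$
where $w_l$ is a word at site $l$. Set $e_0=1$ and $e_{-1}=0$.

**Lemma 3.** *Equation (6) has a unique bounded solution, and $|\mu_t(w)|\le1$. There is a constant $M$ such that, for every $\varepsilon\in(0,1)$, some $c>0$ and all large $N$,*
$$
e_j(t)\le M\varepsilon^j\qquad(j\le cN,\ t\le T).\tag{7}
$$
*These statements are uniform over one-site models. Moreover,*
$$
|\mathcal J(D)-\mathcal J(D')|\le C\sup_w2^{-|w|}|D(w)-D'(w)|.\tag{8}
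$$

*Proof.* Picard iteration gives a unique local solution. We work on an interval where $|\mu_t(w)|\le2$, so that $e_j\le3^j$ by (3).

If $w$ has no factor $\varphi$ and its marks precede $t$, then $D(O_t^+w)=D(O_t^-w)$, by trace preservation and cyclicity. By (6), $\mu_t=D(e^{k_t}\,\cdot)$ for an element $k_t$ whose marks precede $t$. Therefore
$$
(\mu_t\otimes\mu_t)(\theta_t)=0,\qquad \omega_t(\theta_t(l,l')f)=0\ \text{ if $f$ involves neither $l$ nor $l'$}.\tag{9}
$$
For $1\le j<N$ and $f=\prod_{l\le j}\bar w_l$, we obtain for almost every $t$
$$
\frac d{dt}\omega_t(f)=\frac1N\sum_{l<l'\le j}\omega_t(\theta_t(l,l')f)+\frac{N-j}N\sum_{l\le j}\omega_t(\theta_t(l,j+1)f)-\sum_{l\le j}\dot\mu_t(w_l)\,\omega_t\Big(\prod_{l'\ne l}\bar w_{l'}\Big).
$$
At the two sites touched by $\theta_t$, write each factor as its mean under $\mu_t$ plus a centered part. In the second sum, the term with two means cancels the third sum up to a factor $j/N$, by (6) and (9). Thus, for $s\le t$,
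$$
e_j(t)\le e_j(s)+Cj\int_s^t\Big(e_{j+1}+e_j+\frac jN(e_{j-1}+e_{j-2})\Big).\tag{10}
$$

If $\dot x=Cx(x+3)$ and $j/N\le\min(x,x^2)$, then $x(t)^j$ is a supersolution of (10). Let $t_*$ be the time that this equation takes to go from $4$ to $5$.

Suppose that $e_j(s)\le M'a^j$ for $j\le n$, where $M'\ge1$, $a<1$ and $n\le a^2N$. Let $x_1(s)=a$ and $x_2(s)=4$. Comparison in the finite system $1\le j<n$ gives
$$
e_j(t)\le M'x_1(t)^j+(3/4)^nx_2(t)^j\qquad(s\le t\le s+t_*).
$$
Indeed, the right side dominates the boundary values $e_0=1$ and $e_n\le3^n$. Since $x_1\le2a$ and $x_2\le5$, we get
$$
e_j(t)\le(M'+1)(2a)^j\quad\text{for }j\le n\,\frac{\log(4/3)}{\log(5/a)} .
$$
Initially $e_j(0)=0$ for $j\ge1$. Starting with $a=\varepsilon2^{-\lceil T/t_*\rceil}$ and iterating proves (7), with $M=1+\lceil T/t_*\rceil$.

In particular, $\mu_t(w)=\lim_N\omega_t(w)$ has modulus at most one. The solution and the estimate therefore extend to $[0,T]$. Finally, $\theta_t$ has at most two marks per site, so Gronwall's lemma in the weighted norm gives (8). ∎

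**Lemma 4.** *For $N$ copies of a one-site model, $\mathcal J^N\to\mathcal J(D)$. For every $\varepsilon>0$, there is $z_0>0$ such that, for all large $N$ and $|z|\le z_0$,*
$$
\mathcal Z(z)\le(M+1)\exp\big(N(\varepsilon|z|-2\mathcal J(D)\,\mathrm{Re}\,z)\big).
$$
*Both statements are uniform over models.*

*Proof.* The first statement follows from $\mathcal J^N=\omega_T(\mathcal E^\pm)$ and (7) with $j\le2$. It shows that $\mathcal J=\mathcal J(D)$ is real, and is also the mean-field value of $\mathcal E^-$.

Write $\langle w\rangle=N^{-1}\sum_lw(l)$. By (4),
$$
\mathcal Z(z)=e^{-2N\mathcal J\,\mathrm{Re}\,z}\,\omega_T\big(e^{N|z|(P+R)}\big).
$$
Here $P$ is an integral of products $\langle\bar w\rangle\langle w'\rangle$, of total weight at most $C$. The remainder $R$ is an integral of averages of words on at most two uniformly chosen sites, of total weight at most $C(|z|+1/N)$.

Take $c\le\varepsilon^2$ in (7), and let $2n\le cN$. A term of $(P+R)^n$ with $i$ factors $P$ is an average over $2n$ independent uniform site indices, $i$ of which carry centered words. Let $k$ be the number of these $i$ indices that occur only once. Splitting the factors at all other occupied sites into means and centered parts bounds the term by $MC^n\varepsilon^k$, apart from its weight.

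Reveal the $i$ distinguished indices last. Each repeats an earlier index with conditional probability at most $2n/N\le\varepsilon^2$, and each repetition reduces $k$ by at most two. Hence $\mathbb E\,\varepsilon^k\le(2\varepsilon)^i$, and
$$
|\omega_T((P+R)^n)|\le M\big(C(\varepsilon+|z|+1/N)\big)^n .
$$
For $n>cN/2$, use (3). These terms contribute at most $\sum_{n>cN/2}(CN|z|)^n/n!\le1$ when $z_0$ is small. Summing the series and renaming $\varepsilon$ finishes the proof. ∎

### B. Convergence of the value

We now extend this estimate to arbitrary controllers.

**Lemma 5.** *For every $\varepsilon>0$, there is $z_0>0$ such that*
$$
\mathcal Z(z)\le\exp\big(N(\varepsilon|z|-2\mathsf V\,\mathrm{Re}\,z)+o(N)\big),
$$
*uniformly over all controllers and all $|z|\le z_0$ with $\mathrm{Re}\,z\ge0$.*

*Proof.* Take $z_0\le1$ from Lemma 4. Fix $\vartheta\in(0,1/2)$, and divide $[0,T]$ into $k$ windows of small length $\delta$. Let $w^\delta$ be obtained by moving each mark of $w$ to the start of its window, *keeping the order of the marks*. Marks after $T$ are moved to $T$. For $S\subset[N]$, let $D^S$ be $D$ with this displacement made at every site outside $S$.

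*Step 1: all but a few sites can be discretized.* Consider one site under a one-site controller, with propagator $\Phi_{t,s}$. Move a left mark $U$ from $t$ to $s$, with no other mark in between. The squared distance between the two vectors is
$$
2-2\,\mathrm{Re}\,\mathrm{tr}\big(U^\dagger\Phi_{t,s}(U\varrho)\big)
$$
for some state $\varrho$. Operations of the controller do not change expectations of particle operators, and $\mathcal L$ is bounded. This quantity is therefore at most $C(t-s)$. Moving the marks in chronological order gives
$$
\|v(w^+)-v(w^{+,\delta})\|\le\beta|w^+|,\qquad\beta:=C\sqrt\delta<1.\tag{11}
$$
Weights in $[0,1]$ only decrease this norm.

By inclusion–exclusion, $D=\sum_S\Delta_S$, where $\Delta_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}D^{S'}$. On a word $w=\prod_lw_l$, the functional $\Delta_S$ inserts $w_l^\delta$ outside $S$. At each $l\in S$, it inserts
$$
w_l-w_l^\delta=(w_l^+-w_l^{+,\delta})w_l^-+w_l^{+,\delta}(w_l^--w_l^{-,\delta}).
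$$
Expand the product and apply Cauchy–Schwarz. Each resulting squared norm is the value of a product of probes. Lemma 1 and (11) give $|\Delta_S(w)|\le\prod_{l\in S}\beta|w_l|$. Thus
$$
\sum_{|S|>\vartheta N}|\Delta_S(w)|\le\beta^{\vartheta N}\prod_l(1+|w_l|)\le\beta^{\vartheta N}2^{|w|}.
$$
The total variation norm weighted by $2^{|w|}$ is submultiplicative, and by (4) it is at most $e^{CN}$ on $K^z$. Counting the remaining sets, we obtain
$$
\mathcal Z(z)\le e^{CN}\beta^{\vartheta N}+e^{CN\vartheta\log(1/\vartheta)}\max_{|S|\le\vartheta N}D^S(K^z).\tag{12}
$$

*Step 2: the sites in $S$ can be disconnected from the controller.* Drop their weights $e^{-2\varphi_l\mathrm{Re}\,z}\le1$, which increases the kernel. At these sites, write
$$
\alpha\cdot\widehat H+Q=\kappa_0\sum_{U\in\mathfrak U}U\otimes E_U .
$$
Here $\kappa_0$ is a constant, and the $E_U$ are contractions acting on the actuator and the register that holds $\alpha$.

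Expand the vector $v$ in a Dyson series in these couplings. It becomes $e^{d^2\kappa_0T|S|}\,\mathbb E_{\mathbf t}v_{\mathbf t}$. Here $\mathbf t$ consists of independent Poisson processes of rate $\kappa_0$, one for each $(l,U)\in S\times\mathfrak U$. In $v_{\mathbf t}$ the couplings are removed, and $-\mathrm iU\otimes E_U$ is inserted at the Poisson times. By Cauchy–Schwarz, as kernels,
$$
D^S\le e^{C|S|}\,\mathbb E_{\mathbf t}\sum_yD^\circ_{\mathbf t,y}\otimes D'_{\mathbf t,y}.\tag{13}
$$
The sum runs over the possible readings $y$ from $S$, and the two factors are as follows.

- $D^\circ_{\mathbf t,y}$ describes the uncontrolled particles of $S$, kicked by the unitaries $U$, on the event that their readings equal $y$.
- $D'_{\mathbf t,y}$ describes the other sites, with displaced marks, under the controller that is fed $y$ and interrupted by the contractions $E_U$.

The actuators of $S$ now count as memory. Completing each contraction to an instrument shows that $D'_{\mathbf t,y}$ is dominated by the kernel of a controller of the sites outside $S$. Also,
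$$
\mathbb E_{\mathbf t}\sum_yD^\circ_{\mathbf t,y}=(D^\circ)^{\otimes S},
$$
where $D^\circ$ is the one-site model with Poisson kicks and $\varphi=0$.

*Step 3: the other sites can be made independent.* Their insertions occur only at $0,\delta,\dots,T$. By multilinearity, $D'_{\mathbf t,y}$ is a Gram matrix on $(\mathbb C^q)^{\otimes(N-|S|)}$, with $q=d^{2(k+1)}$. We may symmetrize it without changing the value of the right side of (13) at $K^z$.

Let $\mathcal C$ be the closure of the set of weighted Gram matrices of one-site controllers. It is compact, and it is convex because a controller can toss a coin. Every matrix $X\ge0$ defines a probe, so Lemma 1 gives the hypothesis of Lemma 2.

The measure $\pi$ in Lemma 2 does not depend on $(\mathbf t,y)$. We can therefore carry out the sum and the expectation in (13). Monotonicity gives
$$
D^S(K^z)\le e^{C|S|+2}(N+1)^{2q^2}\sup_{\mathfrak c\ \text{one-site}}\big((D^\circ)^{\otimes S}\otimes(D_{\mathfrak c}^\delta)^{\otimes S^c}\big)(K^z),
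$$
where $D_{\mathfrak c}^\delta(w)=D_{\mathfrak c}(w^\delta)$. This is a one-site model, in which the evolution of each window is executed at the end of that window.

Put $s=|S|/N$ and $\widetilde D=(1-s)D_{\mathfrak c}^\delta+sD^\circ$. A binomial variable with parameters $(N,s)$ equals $|S|$ with probability at least $1/(N+1)$. By symmetry and positivity, the term under the supremum is at most $(N+1)\widetilde D^{\otimes N}(K^z)$.

*Step 4: conclusion.* By (8) and (11), $\mathcal J(\widetilde D)\ge\mathsf V-C(\vartheta+\beta)$. Lemma 4 is uniform over models, and in particular over $\delta$. Inserting it in (12) gives
$$
\mathcal Z(z)\le e^{CN}\beta^{\vartheta N}+C(N+1)^{2q^2+1}e^{CN(\vartheta\log(1/\vartheta)+\beta)}\,e^{N(\varepsilon|z|-2\mathsf V\,\mathrm{Re}\,z)}.
$$
Take logarithms, divide by $N$, and let $N\to\infty$, then $\delta\to0$, then $\vartheta\to0$. ∎

**Theorem 1.** *Consider the system of Section III, with finite-dimensional sites, initial state $\rho_0^{\otimes N}$, fixed horizon $T$, cost (2), and the controllers of Definition 1.*

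- ***Convergence and decentralization.*** *We have*
$$
\lim_{N\to\infty}\mathsf V^N=\lim_{N\to\infty}\ \inf_{\mathfrak c\ \text{one-site}}\mathcal J^N(\mathfrak c^{\otimes N})=\mathsf V .
$$
- ***Exponential bounds.*** *Suppose $\mathbf G^N=0$. Let $N\mathsf X$ be $\sum_l\varphi_l$ plus the outcome of measuring $\mathbf F^N$ at time $T$. For every $\varepsilon>0$, there is $c>0$ such that, for all large $N$, every controller satisfies*
$$
\mathbb P(\mathsf X\le\mathsf V-\varepsilon)\le e^{-cN}.
$$
*Every decentralized controller $\mathfrak c^{\otimes N}$ also satisfies $\mathbb P(|\mathsf X-\mathcal J(D_{\mathfrak c})|\ge\varepsilon)\le e^{-cN}$.*

*Proof.* The decentralized infimum converges to $\mathsf V$ by Lemma 4, and it is at least $\mathsf V^N$. It remains to bound the cost of an arbitrary controller from below.

Fix $\varepsilon>0$. For $\lambda>0$, consider on the strip $0\le\mathrm{Re}\,\zeta\le1$ the bounded analytic function
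$$
f(\zeta)=e^{\varepsilon\lambda N\zeta^2}\,\mathbb E_g\langle\Psi_0,\Psi_{\lambda\zeta}\rangle .
$$
It satisfies $f(0)=1$ and $f'(0)=-\lambda N\mathcal J^N$. For imaginary $\zeta$, the cost acts as an additional Hamiltonian and a phase, so $|f(\zeta)|\le1$. The three-lines theorem, differentiated at $\zeta=0$, gives
$$
-\mathcal J^N\le\sup_{s\in\mathbb R}\Big\{\frac{\log\mathcal Z(\lambda(1+\mathrm is))}{2\lambda N}+\varepsilon(1-s^2)\Big\}.
$$
By (5), there is $s_0(\varepsilon)$ such that the expression in braces is at most $-\mathsf V$ for $|s|\ge s_0$ and all small $\lambda$.

For $|s|\le s_0$, apply Lemma 5 with $\varepsilon/(1+s_0)$ in place of $\varepsilon$, and take $\lambda(1+s_0)\le z_0$. The expression is then at most $-\mathsf V+2\varepsilon+o(1)$. Hence $\liminf_N\mathsf V^N\ge\mathsf V-2\varepsilon$, which proves the first claim.

If $\mathbf G^N=0$, then $\mathcal Z(z)=\mathbb E\,e^{-2zN\mathsf X}$ for real $z$. Markov's inequality, with Lemmas 5 and 4 respectively, gives the two exponential bounds. ∎

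## V. Stabilization of a Spin Glass

We take the monitored qubits of [1], with random couplings and two control fields:
$$
d=2,\quad m=r=1,\quad A=0,\quad B=\sigma_z\otimes\sigma_z,\quad L=\sigma_z,\quad \widehat H=(\sigma_x,\sigma_y).
$$
We set $\mathcal L_0=0$, $Q=0$ and $\mathcal A=[-\kappa,\kappa]^2$. The parameters $\kappa>0$ and $\eta\in(0,1]$, and the state $\rho_0$, are arbitrary.

On a configuration $\sigma\in\{\pm1\}^N$, the energy is $\frac12\langle\sigma,J\sigma\rangle$, where $J$ is symmetric with zero diagonal and $J_{ll'}=g_{ll'}/\sqrt N$. Its minimum per qubit converges to $-\mathsf P_*$, where $\mathsf P_*\approx0.763$ is Parisi's constant. The cost is the terminal energy, so $\mathbf F^N=\mathbf H^N$, $\mathbf G^N=0$ and $\ell=0$. We write $\mathsf V(T)$ for the mean-field value.

The message-passing energy of [18] is
$$
\mathsf e=\sup\big\{\mathbb E[M_1\mathsf B_1]:\ |M_t|\le1,\ \mathbb E M_t^2=t\text{ on }[0,1]\big\},
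$$
where $M$ ranges over martingales in the filtration of a Brownian motion $\mathsf B$. The *no-overlap-gap assumption* states that the zero-temperature Parisi minimizer is strictly increasing on $[0,1)$. Under it, $\mathsf e=\mathsf P_*$ [18, proofs of Theorem 3 and Corollary 2.2].

### A. Feedback design

**Lemma 6.** *For all $\varepsilon,K>0$, there is a one-qubit feedback routine, of some duration $\tau$, with the following property. Let an isolated monitored qubit have Hamiltonian $h\sigma_z$, with unknown $|h|\le K$, and start in an eigenstate of $\sigma_z$. With probability at least $1-\varepsilon$, the routine's output $\hat h\in[-K,K]$ satisfies $|\hat h-h|\le\varepsilon$, and a final measurement of $\sigma_z$ gives a prescribed sign.*

*Proof.* A *reading* sets $\alpha=0$ for a time $t_1$ and takes the sign of the record increment. As $t_1\to\infty$, it converges to a projective measurement of $\sigma_z$. A *cycle* applies $\alpha=(\kappa,0)$ and then $\alpha=(0,\kappa)$, each for a time $t_0$, and ends with a reading.

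The averaged Bloch vector $\mathbf r=(x,y,z)$ satisfies $\dot{\mathbf r}=2(\alpha,h)\times\mathbf r-2(x,y,0)$. The probability $f(h)$ that the pulses flip the spin is thus the same for both eigenstates. Taylor expansion gives, uniformly in $|h|\le K$,
$$
f(h)=2\kappa^2t_0^2+O(t_0^3),\qquad f'(h)=4\kappa^2t_0^3+O(t_0^4).
$$
Fix $t_0$ so that $f$ and $f'$ are positive on $[-K,K]$.

After an initial reading, estimate $h$ from the frequency of flips in $n$ cycles. Then run at most $n$ further cycles, idling once the reading has the prescribed sign. Take $n$ large, and then $t_1$ large. ∎

**Lemma 7.** *Suppose that agent $l$ holds a sign $s_l$. For every $\varepsilon'>0$, there is a decentralized routine, independent of $N$, that ends in a configuration $\sigma$ and gives each agent a number $\hat h_l$ such that, for large $N$,*
$$
\frac1N\mathbb E\sum_l\big(|\sigma_l-s_l|+|\hat h_l-(Js)_l|\big)\le\varepsilon'.
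$$

*Proof.* Take $K=\varepsilon^{-1/2}$ in Lemma 6, and divide time into slots of length $\tau$. In each slot, every agent is active with probability $p$, independently. An active agent runs the routine with target $s_l$, and the others set $\alpha=0$.

Each active agent also multiplies its controls by a fresh random sign, which it then forgets. Changing this sign amounts to conjugation by $\sigma_{z,l}$. Each slot therefore commutes with complete dephasing in the $\sigma_z$ basis. For the statistics of readings and spins, we may assume that the system is in a configuration $\sigma$ at every slot boundary.

Given $\sigma$ and the active set $S$, put $h=J\sigma$. Up to a constant, the active qubits have the Hamiltonian
$$
\sum_{l\in S}h_l\sigma_{z,l}+R,\qquad R=\frac12\sum_{l,l'\in S}J_{ll'}(\sigma_{z,l}-\sigma_l)(\sigma_{z,l'}-\sigma_{l'}).
$$
The set $S$ is independent of $(g,\sigma,s)$. The standard norm bound for Gaussian matrices gives $\mathbb E\|R\|\le2\,\mathbb E(|S|\,\|J_{S\times S}\|)\le Cp^{3/2}N$.

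We compare with $R=0$ by Pickl's counting method [21]. Purify each local evolution, and let $\bigotimes_l\psi_l(t)$ be the state for $R=0$. Put $n_l=\mathbf 1-|\psi_l\rangle\langle\psi_l|$ and $\mathcal N=\sum_{l\in S}n_l$. The function $e^{\mathrm ix\mathcal N}Re^{-\mathrm ix\mathcal N}$ is a trigonometric polynomial of degree two in $x$. Bernstein's inequality gives $\|[\mathcal N,R]\|\le2\|R\|$, so $\langle\mathcal N\rangle\le2\tau\|R\|$ at the end of the slot.

An active agent with $|h_l|\le K$ fails with probability at most $2\varepsilon+2\langle n_l\rangle$. Choose $p$ so that $\tau\sqrt p\le\varepsilon$. Since $\mathbb E\sum_lh_l^2\le CN$, the expected number of failures in a slot is at most $C\varepsilon pN$, and
$$
\mathbb E\sum_{l\in S}|\hat h_l-h_l|\le CpN(\varepsilon+K\varepsilon+1/K)\le C\sqrt\varepsilon\,pN .
$$

Let $a_j$ be the expected fraction of sites with $\sigma_l\ne s_l$ after slot $j$. Then $a_{j+1}\le(1-p)a_j+C\varepsilon p$. Hence $a_j\le C\varepsilon$ for $j\ge n:=\lceil p^{-1}\log(1/\varepsilon)\rceil$.

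Run $n$ more slots. In each of them, $\mathbb E\sum_{l\in S}|h_l-(Js)_l|\le C\sqrt\varepsilon\,pN$. Each agent keeps its first estimate from these slots, or zero if it was never active in them, which has probability at most $\varepsilon$. The total error is at most $C\sqrt\varepsilon\log(1/\varepsilon)$. ∎

### B. Long-horizon value

**Theorem 2.** *Consider the qubit system of this section, with any $\kappa>0$ and $\eta\in(0,1]$.*

- ***Preparation.*** *For every $\varepsilon>0$, there are $T,c>0$ and a one-site measurement feedback, all independent of $N$ and $g$, with the following property. If every agent applies it, then for all large $N$ the energy measured at any fixed time $t\ge T$ is at most $(-\mathsf e+\varepsilon)N$ with probability at least $1-e^{-cN}$.*
- ***Value.*** *We have $-\mathsf P_*\le\lim_{T\to\infty}\mathsf V(T)\le-\mathsf e$. Under the no-overlap-gap assumption, the limit equals $-\mathsf P_*$.*

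*Proof.* Let $z^0$ have independent, identically distributed, finite-valued coordinates. Let $f_j:\mathbb R^{j+1}\to[-1,1]$ be Lipschitz, and write $f^j=f_j(z^0,\dots,z^j)$ coordinatewise. Consider
$$
z^{j+1}=-Jf^j-\sum_{i=1}^j\mathbb E[\partial_if_j]\,f^{i-1}.\tag{14}
$$
By state evolution [18, Proposition 3.1], empirical averages of pseudo-Lipschitz functions of the iterates converge in probability to expectations under $(Z^0,Z^1,\dots)$. Here $(Z^j)_{j\ge1}$ is centered Gaussian, independent of $Z^0$, with $\mathbb E[Z^{i+1}Z^{j+1}]=\mathbb E[f_if_j]$. The expectations in (14) are taken under this law. The diagonal present in [18] has operator norm $o(1)$ and does not affect the limit. Gaussian integration by parts gives
$$
\frac1{2N}\langle f^j,Jf^j\rangle\longrightarrow-\mathbb E[f_jZ^{j+1}].\tag{15}
$$

The agents can run (14). To estimate $Jf^j$, they average the outputs of Lemma 7 over independent random signs with means $f^j_l$. Since the $f_j$ are bounded and Lipschitz, a small mean absolute error in the iterates gives a small mean square error in $f^j$, and hence in $Jf^j$. Any fixed number of steps can thus be reproduced to any accuracy, in a time independent of $N$.

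They finish by loading independent signs with means $f^j_l$. This rounding preserves the expected energy, because $J$ has zero diagonal. By (15) and uniform integrability of $\|J\|$, the limiting cost is arbitrarily close to $-\mathbb E[f_jZ^{j+1}]$.

It remains to choose the $f_j$. Fix an admissible martingale $M$, a small $\beta>0$, and $t_j=j/n$ with $n\ge\beta^{-2}$. Use only the indices with $t_j\le1-\beta$. With probability $\beta$, decided by its seed, an agent takes every $f_j$ equal to one fair random sign. Otherwise it takes $f_j=M_{t_j}$. Then
$$
\mathbb E[f_if_j]=q_{i\wedge j},\qquad q_j=\beta+(1-\beta)t_j\ge t_{j+1}.
$$
Inductively, we may identify $Z^{j+1}$ with $\mathsf B_{q_j}$. Together with Brownian bridges stored in the seed, $Z^1,\dots,Z^j$ determine $\mathsf B$ on $[0,t_j]$, so $f_j$ is well defined. At the last index,
$$
\mathbb E[f_jZ^{j+1}]=(1-\beta)\,\mathbb E[M_{t_j}\mathsf B_{t_j}]=\mathbb E[M_1\mathsf B_1]+O(\beta).
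$$
Approximate these measurable functions in $L^2$ by $[-1,1]$-valued Lipschitz functions with a finite-valued seed. The Gaussian vector is nondegenerate, so its law depends continuously on its covariance in total variation. By induction, the covariances and the value in (15) change arbitrarily little.

We obtain a one-site controller with $\mathcal J\le-\mathsf e+\varepsilon/2$, and Theorem 1 gives the exponential bound. Setting $\alpha=0$ after time $T$ leaves the law of the energy unchanged. In particular, $\mathsf V(T)$ is nonincreasing. The bound $\mathsf V(T)\ge-\mathsf P_*$ holds because no state lies below the ground state. ∎

**Remark 3.** The second control field is needed. Suppose that only $\sigma_x$ is available, as in [1], and that $\rho_0$ is diagonal. Complex conjugation followed by conjugation with $\sigma_z^{\otimes N}$ changes $g$ into $-g$, and preserves the controls, the records and the measured spins. Every measurement feedback then has expected energy zero.

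## VI. Conclusions

On a fixed horizon, and for the systems and costs of Section III, neither communication nor entanglement between controllers lowers the limiting cost per particle. The one-particle problem (6) therefore gives the limiting optimum, even when the particles are not described by product states. Convergence rates, common noise, costs nonlinear in the conditional state, and horizons growing with $N$ are not treated here.

## References

[1] S. Chalal, N. H. Amini, H. Amini, M. Laurière. Dynamic programming principle and stabilization for mean-field quantum filtering systems. arXiv:2602.12472.

[2] L. Bouten, R. van Handel, M. R. James. An introduction to quantum filtering. *SIAM J. Control Optim.* 46, 2007.

[3] D. Lacker. Limit theory for controlled McKean–Vlasov dynamics. *SIAM J. Control Optim.* 55, 2017.

[4] V. N. Kolokoltsov. Quantum mean-field games. *Ann. Appl. Probab.* 32, 2022. See also arXiv:2607.08507.

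[5] G. Guo. Propagation of chaos for Belavkin equations beyond pure states. arXiv:2606.29557.

[6] S. Kar. A dynamic central limit theorem for mean-field quantum filtering. arXiv:2609.13346.

[7] S. S. Sritharan. Hamilton–Jacobi theory in commutative and noncommutative spaces. arXiv:2612.00658.

[8] L. F. Cugliandolo, G. Lozano. Real-time nonequilibrium dynamics of quantum glassy systems. *Phys. Rev. B* 59, 1999.

[9] E. Farhi, J. Goldstone, S. Gutmann, L. Zhou. The quantum approximate optimization algorithm and the Sherrington–Kirkpatrick model at infinite size. *Quantum* 6, 2022.

[10] S. Boulebnane et al. Spin-boson mapping of the quantum approximate optimization algorithm. arXiv:2505.07929.

[11] G. Gutoski, J. Watrous. Toward a general theory of quantum games. *STOC*, 2007.

[12] M. Christandl, R. König, R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102, 2009.

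[13] C. Lancien, A. Winter. Flexible constrained de Finetti reductions and applications. *J. Math. Phys.* 58, 2017.

[14] T. Paul, M. Pulvirenti, S. Simonella. On the size of chaos in the mean field dynamics. *Arch. Ration. Mech. Anal.* 231, 2019.

[15] H. Spohn. Kinetic equations from Hamiltonian dynamics: Markovian limits. *Rev. Mod. Phys.* 52, 1980.

[16] D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.* 352, 2017.

[17] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[18] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.* 49, 2021. Numbering as in arXiv:2001.00904.

[19] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[20] R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.

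[21] P. Pickl. A simple derivation of mean field limits for quantum systems. *Lett. Math. Phys.* 97, 2011.
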